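# Critical Depth of One-Channel Convolutional Neural Networks on Long Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation theorems for one-channel deep convolutional neural networks with expansive convolution (eDCNNs) use a depth at least proportional to the signal length $d$, and the resulting learning bounds need about $d^3$ samples. In this paper we study much shallower eDCNNs and prove that their critical depth is of order $\sqrt d$. At this depth, one channel reproduces every fixed multi-channel convolutional network with sum pooling to arbitrary accuracy. Below it, one channel cannot reproduce even a single layer with two channels. We also prove approximation rates that are uniform in $d$. They imply that empirical risk minimization on eDCNNs consistently learns sums of local interactions from a nearly linear number of samples. For Lipschitz interactions of two or more neighbouring coordinates, it attains the minimax rate in both $d$ and the sample size, up to logarithmic factors.

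## I. Introduction

Deep convolutional neural networks are used mainly on high-dimensional data, and their depth is usually far smaller than the input dimension. A theory of these networks should therefore say what they can represent and learn when the signal is long and the depth is moderate.

We study this question for the one-channel architecture of Zhou [21], in the form analysed by Lin, Wang, Wang and Zhou [12]. Fix $s\ge2$ and let $\mathcal X=[-1,1]^d$. The expansive convolution of a filter $w=(w_0,\dots,w_s)$ with a vector $v\in\mathbb R^D$, extended by zeros, is
$$
(w*v)_j=\sum_{i=0}^s w_iv_{j-i},\qquad j=1,\dots,D+s .
$$
With $\sigma(t)=\max\{t,0\}$, an eDCNN of depth $L$ has layers
$$
h_0(x)=x,\qquad h_t(x)=\sigma\big(w^{t}*h_{t-1}(x)+b^{t}\big),\qquad t=1,\dots,L,
$$
where $b^t\in\mathbb R^{d+ts}$. Let $\mathcal H_{L,s}$ be the set of all functions $c\cdot h_L(x)$, and let $\overline{\mathcal H}_{L,s}$ be its closure in $C(\mathcal X)$. As in [12], the filters, the thresholds and the vector $c$ are unrestricted. These spaces increase with $L$.

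It was proved in [12] that, for fixed $d$, truncated empirical risk minimization (ERM) on $\mathcal H_{L,s}$ is strongly universally consistent when $L$ grows suitably. The proof combines the universality theorem of [21] with a capacity bound of order $L^2(L+d)$, up to a logarithm. The method of [21] spends about $d/(s-1)$ layers on each ridge unit. Later one-channel constructions for shallow networks [6], ridge functions [3], radial functions [14] and smooth functions [11] also have depth at least proportional to $d$. At such depths the capacity bound is at least of order $d^3$. The experiments in [12] lie in a different range: one has $d=1000$, $s=2$, at most ten layers and at most $10^4$ samples.

Depth proportional to $d$ is necessary for a target such as $x_1x_d$, whatever the number of channels [17]. The natural targets at smaller depth are thus sums of local functions. These are easy with several channels, and infinitely wide convolutional networks learn them without a curse of dimensionality [4]. Multi-channel constructions keep the input in one channel while computing in the others; see, for example, [18]. One channel offers no such room, because the padding is far from almost every coordinate. For shift-invariant networks with shared thresholds, one channel is known not to be universal [13]. An eDCNN is universal, so the question for it is how much depth replaces the missing channels.

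We show that the answer is $\Theta(\sqrt d)$, and we derive learning rates on both sides of this threshold. The upper bound rests on passing free cells across a long block of data in a bounded number of layers. The lower bound is a localized version of the first-inactive-neuron arguments for narrow networks [7], [9]. We also borrow filter factorization [21], the view of neurons as registers [10], the packing of several coordinates into one number [15], and bit extraction [2], [20].

## II. Critical Depth of eDCNN

For a window length $k\le d$, write $x_{[j]}=(x_j,\dots,x_{j+k-1})$.

**Definition 1.** A *local network* with window $k$, width $J$ and depth $T\ge1$ is a function
$$
F(x)=\sum_{j=1}^{d-k+1}G_j(x_{[j]}),
$$
where the $G_j$ are ReLU networks with $T$ hidden layers of width at most $J$. They have common weight matrices, and their thresholds may depend on $j$.

Any multi-channel network with contracting (unpadded) convolutions, followed by global sum or average pooling and a linear output, is a local network with $k,J,T$ independent of $d$. The rectified Haar filter bank
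$$
V(x)=\sum_{j=1}^{d-1}\big[\sigma(x_j+x_{j+1})+\sigma(x_j-x_{j+1})\big]
$$
is an example with one layer and two channels. Our main result is as follows.

**Theorem 1.** *Let $s\ge2$.*

*(i) There is a constant $C=C(k,J)$ such that every local network with window $k$, width $J$ and depth $T$ belongs to $\overline{\mathcal H}_{L,s}$ whenever $L\ge CT\sqrt d$.*

*(ii) If $8sL^2<d$, then $V\notin\overline{\mathcal H}_{L,s}$.*

*In particular, for fixed $s$, the least depth at which eDCNNs approximate $V$ arbitrarily well is $\Theta(\sqrt d)$.*

The proof is in Appendix A. Neither receptive fields nor parameter counting explain this threshold, since $V$ involves only adjacent coordinates and has four filter weights.

The square root arises as follows. A block of $\lambda$ coordinates that has a few free cells can hand as many to the next block in a bounded number of layers. This leaves its data in an invertible linear encoding, and all the encodings are undone together in $O(\lambda)$ further layers. The total depth is of order $d/\lambda+\lambda$. Conversely, an inactive neuron erases a direction of the input unless a nearby neuron in a lower layer is also inactive. A chain of such neurons has at most $L$ links of length $O(sL)$, so it can reach the padding only if $d=O(sL^2)$.

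For a smooth target, the same threshold separates polynomial from exponential convergence. Let $Q(x)=\|x\|_2^2$, the basic feature of radial functions, and let $\mu$ be the uniform probability measure on $\mathcal X$.

**Theorem 2.** *Let $L\ge2$ and $e_L=\inf_{h\in\mathcal H_{L,s}}\|Q-h\|_\infty$. There are constants $c,C>0$, depending only on $s$, with the following properties.*

*(i) If $10sL^2\le d$, then*
$$
\frac{c}{L^{4}}\le\frac{e_L}{d}\le\frac{C\log^2L}{L^2},
\qquad
\inf_{h\in\mathcal H_{L,s}}\frac{\|Q-h\|_{L^2(\mu)}^2}{d}\ge\frac{c}{L^{17}} .
$$

*(ii) If $L\ge C\sqrt d$, then $e_L/d\le2^{-cL/\sqrt d}$.*

The proof is in Appendix B. With a bounded number of channels, Yarotsky's squaring network [19] reaches relative error $\varepsilon$ at depth $O(\log(1/\varepsilon))$. By Theorem 2, one channel needs depth at least $c\min\{\sqrt d,\varepsilon^{-1/4}\}$. Thus one channel is exponentially less efficient on long signals, although a depth independent of $d$ still gives any prescribed relative accuracy.

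## III. Consistency of eDCNN on Long Signals

Let $D=\{(x^i,y^i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$. Denote its marginal by $\rho_X$, its regression function by $f_\rho$, and the norm of $L^2(\rho_X)$ by $\|\cdot\|_\rho$. Put $\mathcal E_D(f)=\frac1m\sum_i(f(x^i)-y^i)^2$. Let $f_{D,L,s}\in\mathcal H_{L,s}$ be any measurable choice with
$$
\mathcal E_D(f_{D,L,s})\le\inf_{f\in\mathcal H_{L,s}}\mathcal E_D(f)+1/m ,
$$
and let $\pi_M$ denote truncation to $[-M,M]$. This includes the estimator of [12].

We measure dependence along the signal by a number $\kappa>0$ such that
$$
\operatorname{Var}\Big(\sum_jg_j(x_{[j]})\Big)\le\kappa\sum_j\|g_j\|_\infty^2 \tag{1}
$$
for all bounded measurable $g_j$. Independent coordinates satisfy (1) with $\kappa=2k-1$. Every distribution satisfies it with $\kappa=d$.

For $r>0$, let $\mathcal C^r$ be the unit Hölder ball on $[-1,1]^k$. Its elements have derivatives up to order $\lceil r\rceil-1$ bounded by one, and those of top order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant one. We assume that, for some $c_0\in\mathbb R$ and $A\ge1$,
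$$
f_\rho(x)=c_0+\frac1{\sqrt{\kappa d}}\sum_{j=1}^{d-k+1}f_j(x_{[j]}),\quad f_j\in\mathcal C^r,
\qquad \mathbf E\,e^{y^2/A^2}\le2 . \tag{2}
$$
The normalization keeps the variance of $f_\rho$ at most one. The functions $f_j$ may all be different.

**Theorem 3.** *Assume (1) and (2). Let $2\le d\le m$, $2\le L\le m$ and $M=A\sqrt{3\log m}$. Then*
$$
\mathbf E\|\pi_Mf_{D,L,s}-f_\rho\|_\rho^2\le C\left[\Big(\frac{\log L}{L}\Big)^{4r/k}+\Big(\frac{\log L}{L}\Big)^{2}\mathbf 1_{\{L<C\sqrt d\log d\}}+\frac{L^2(L+d)\log^4m}{m}\right], \tag{3}
$$
*where $C$ depends only on $r,k,s,A$. If $r\le k/2$, $m\le d^3$ and $L\asymp(m/d)^{k/(4r+2k)}$, the right side is, up to logarithmic factors,*
$$
(d/m)^{2r/(2r+k)} . \tag{4}
$$
*Even for $\rho_X=\mu$ and standard Gaussian noise, the worst-case risk of every estimator is at least a constant multiple of (4).*

The proof is in Appendix C. It follows that ERM is consistent whenever $L\to\infty$ and $L^2(L+d)\log^4m/m\to0$, however $d$ varies with $m$. Such depths exist as soon as $m/(d\log^4m)\to\infty$, whereas no estimator is uniformly consistent when $m/d$ stays bounded. The optimal range $r\le k/2$ contains all Lipschitz models with $k\ge2$.

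Some questions remain open. For $r>k/2$ and $m\le d^3$, the choice $L\asymp(m/d)^{1/4}$ gives only $(d/m)^{1/2}$, up to logarithms. Theorem 2 shows that polynomial saturation of the approximation error is unavoidable below the critical depth, but it does not identify the exponent. Our constructions also use parameters of extremely different sizes. They describe the unrestricted space $\mathcal H_{L,s}$ and its empirical risk minimizers, and make no claim about numerical training.

## Appendix

### A. Proof of Theorem 1

The proof has three parts: simulation of a tape machine, compression of the signal, and loss of a direction.

#### 1) Simulation of a tape machine

A *tape* is a finite interval of integers containing $[1,d]$. Its elements are called cells. At each moment some cells are *raw*. The cells in $4\mathbb Z$ at distance at least $4$ from every raw cell are *registers*, and the remaining cells are *empty*.

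A raw cell $j$ holds a function $y_j\in C(\mathcal X)$, and a register $j$ holds a function $v_j\in C(\mathcal X)$. Initially the raw cells are $1,\dots,d$, with $y_j=x_j$, and all registers hold $0$.

An *instruction* is one of the following simultaneous updates, where $\mathcal S$ is any set of registers.

- **(M1)** $v_j\leftarrow cv_j$ for $j\in\mathcal S$, with a common $c\in\mathbb R$.
- **(M2)** $v_j\leftarrow v_j+v_{j+4}$ for $j\in\mathcal S$, where each $j+4$ is a register; or the same with $j-4$.
- **(M3)** $v_j\leftarrow v_j+\beta_j$ for $j\in\mathcal S$, with individual constants $\beta_j$; or $v_j\leftarrow\sigma(v_j)$ for $j\in\mathcal S$.
- **(M4)** *Load:* $v_j\leftarrow v_j+y_{j+n}$ for $j\in\mathcal S$. Here $n\in\{4,5,6,7\}$ is common, and $j+n$ is the first raw cell to the right of $j$.
- **(M5)** Delete some raw cells (make them non-raw), or turn some other cells into raw cells holding $0$. New registers hold $0$, and cells that cease to be registers lose their values.
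- **(M6)** *Sweep:* $y_j\leftarrow y_j+ay_{j+1}+by_{j+2}$ for **all** raw $j$, with common $a,b$. Here $y_i=0$ if $i$ is not raw.

The output of a program is an affine combination of its final registers.

**Lemma 1.** *The output of a program with at most $I\ge1$ instructions, on a tape contained in $[-I,d+I]$, belongs to $\overline{\mathcal H}_{L,s}$ for all $L\ge CI$, where $C$ is absolute.*

*Proof.* Identify cell $j$ at layer $t$ with the neuron of index $j+O_t$, where $O_0=0$ and $O_t-O_{t-1}\in\{1,2\}$. Increment $1$ allows any filter on the cells $j-1,j,j+1$, and increment $2$ allows any filter on $j,j+1,j+2$. Since $s\ge2$, the interval of available cells never shrinks. With increment $1$ it grows at both ends, so $I+4$ copying layers create the tape and a margin.

Say that a cell *carries* $u_j$ if its neuron equals $u_j$ plus a known constant. Let $z_j$ be the next filter applied to the carried functions. As $z_j$ is bounded, the choice of threshold lets each cell of the next layer independently carry $z_j+\beta$, or $\sigma(z_j)$, or $0$.

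We build networks depending on $\eta\in(0,1)$. After each instruction,

- a raw cell carries $y_j+o(1)$,
- a register carries $\omega\,(v_j+o(1))$, and
- every other cell carries $0$.

Here $\omega$ is a positive power of $\eta$ common to all registers, initially $\omega=\eta$. The term $o(1)$ is uniform on $\mathcal X$ as $\eta\to0$, with the program fixed. We use the filters
$$
R_\theta:\ u_j+\theta u_{j-1},\qquad L_\theta:\ u_j+\theta u_{j+1},\qquad B_\theta:\ u_j+\theta(u_{j-1}+u_{j+1}).
$$
Under these filters an isolated value stays unchanged, and $\theta$ times that value appears in an adjacent empty cell. The thresholds select which copies survive.

For (M1), move the values in $\mathcal S$ from $j$ to $j+1$ with $R_{c\eta}$. Move the other register values in the same way with $R_\eta$, and move all of them back with $L_\eta$. The new scale is $\omega\eta^2$.

For (M2), apply $B_\eta$ and erase the original register values. Keep the copy at $j+1$ for every register $j$, and keep the copy at $j+3$ when $j\in\mathcal S$. A second $B_\eta$ adds these in cell $j+2$, and two layers $L_\eta$ return the result to $j$. The new scale is $\omega\eta^4$. The other direction is symmetric.

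For (M4), use $n$ layers $L_\theta$ with $\theta=\omega^{1/n}$. They move a copy of the raw value through the empty cells and add it to the register. The other register values stay fixed.

In these three cases no register value or moving copy is ever read by a raw cell, and every side coefficient tends to zero. The raw values therefore change by $o(1)$.

Instructions (M3) and (M5) take one copying layer, since $\sigma$ is positively homogeneous. For (M6), use the filter $u_j+au_{j+1}+bu_{j+2}$. Every register is followed by two cells carrying $0$, and no raw cell reads a register, so this has the required effect.

A final copying layer supplies a constant neuron. We divide the registers by $\omega$ in the output layer and let $\eta\to0$. ∎

Two adjacent registers can be exchanged by a bounded number of additions and sign changes. Call a run of $n$ consecutive registers a *processor*. By Gaussian elimination, any linear map on a processor takes $O_n(1)$ instructions. A ReLU network of depth $T$ whose layers, input and output included, have size at most $n$ therefore takes $O_n(T)$ instructions. Disjoint processors can run simultaneously, with common weights and individual thresholds.

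#### 2) Compression of the signal

For $Z\subset[1,d]$, let $x^Z$ be $x$ with the coordinates in $Z$ set to zero, extended by zeros beyond $d$. Its $\nu$-th *group* consists of the coordinates in $((\nu-1)P,\nu P]$.

**Lemma 2.** *Let $P\ge8P'$ be a multiple of $4$. Let $\Gamma_\nu:\mathbb R^P\to\mathbb R^{P'}$, $\nu\ge1$, be ReLU networks of depth $T$ and width at most $J$ with common weights. There is $C=C(P,J)$ such that, for every $\lambda\ge1$, some set $Z$ with*
$$
|Z|\le Cd/\lambda^2,\qquad Z=\emptyset\ \text{ if }\lambda^2\ge d, \tag{5}
$$
*has the following property. Consider a row of $\lceil d/P\rceil$ consecutive processors with $P/4$ registers each. Suppose the $\nu$-th holds the value of $\Gamma_\nu$ on the $\nu$-th group of $x^Z$, followed by zeros. Then every output obtained from this row by $I$ instructions of types (M1)–(M3) belongs to $\overline{\mathcal H}_{L,s}$ for $L\ge C(T\lambda+I)$.*

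*Proof.* By Lemma 1 and continuity, it suffices to produce the row to arbitrary accuracy with $O(T\lambda)$ instructions. Let $g$ be the least multiple of $P$ with $g\ge4(P+J)+8$. Rounding up, assume that $\lambda$ is a multiple of $P$ and $\lambda\ge12g$.

Append raw zeros so that there are $n=\lceil d/\lambda\rceil$ blocks of $\lambda$ cells, and use the tape $(-g,n\lambda]$. Call block $i$ *terminal* if $\lambda$ divides $i$ and $i<n$. Let $Z$ consist of the last $g$ cells of each terminal block, and delete these cells. Then (5) holds.

In each block we use local positions $1,\dots,\lambda$, and we call $(-g,0]$ its *gap*. The gaps of the blocks $i\equiv1\pmod\lambda$ now contain no raw cells.

We shall repeatedly *digest* a group. Suppose that $e$ is a multiple of $P$, that $(e-g,e]$ has no raw cells and only zero registers, and that $(e,e+P]$ is raw. Load and delete these $P$ cells one by one, and evaluate $\Gamma_\nu$ in the registers $e-g+4,\dots,e-4$. Leave the result in its *home*, the registers $e-g+4,\dots,e-g+4P'$, and clear the others. This takes $O(T)$ instructions. Afterwards $(e+P-g,e+P]$ has no raw cells and only zero registers, so the step can be repeated. The homes form the required row.

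*Stage 1: passing on the gap.* Fix $\varepsilon>0$. In round $\tau=1,\dots,\lambda$, the blocks $i\equiv\tau\pmod\lambda$ act simultaneously.

Each digests its first $10g$ cells. There are at most $10g/8$ results, which are moved into the registers in $(-g,4g]$. A nonterminal block now has a raw segment $(10g,\lambda]$ of length $N=\lambda-10g$. Repeat the following three steps $g$ times:

1. Turn the cell just left of each of these segments into a raw zero.
2. Sweep with $(a,b)=(\varepsilon,0)$.
3. Delete the last cell of each of these segments.

The $g$ sweeps are performed in every round, even if no segment moves. A moved segment ends at $(9g,\lambda-g]$, so the gap of the next block is free for the next round. A round takes $O(T)$ instructions.

Let $S$ be the $N\times N$ shift, $(Sy)_l=y_{l+1}$ with $y_{N+1}=0$. One repetition replaces the contents $y$ of a moving segment by
$$
(\varepsilon y_1,\ y_1+\varepsilon y_2,\ \dots,\ y_{N-1}+\varepsilon y_N)=(\varepsilon+S^{\top})y .
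$$
Let $y^{(i)}$ be the contents of segment $i$ just before it moves. Just afterwards it holds $Y_i=(\varepsilon+S^{\top})^gy^{(i)}$. It is then separated from all other raw cells, so each later round multiplies it by $U=(1+\varepsilon S)^g$. At the end of Stage 1, a segment moved in round $\tau$ therefore holds $U^{\lambda-\tau}Y_i$.

Each sweep changes the value in any fixed raw cell by $O(\varepsilon)$. Hence, as $\varepsilon\to0$, the loaded values, the entries of $y^{(i)}$ and the final values in the cells $(10g,\lambda-g]$ converge uniformly to the corresponding input coordinates.

*Stage 2: recovering the deleted coordinates.* The matrix $\varepsilon+S^{\top}$ is invertible. Each of the last $g$ entries of $y^{(i)}$ is therefore a linear functional of $Y_i$, and this functional is the same for all $i$.

Every linear functional has the form $Y\mapsto(q(S)Y)_1$ for a polynomial $q$. It is a linear combination of two such functionals with $q(0)=1$, so assume $q(0)=1$.

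Since $S^N=0$, a real power series in $S$ with constant term one equals a polynomial of degree less than $N$. This polynomial is a product of at most $N$ real factors $1+aS+bS^2$. The series can thus be applied to all segments with at most $N$ sweeps. The same sweeps apply it to the shorter terminal segments.

First apply $q(S)U^{-\lambda}$. Then apply $U$ a total of $\lambda$ times, using $g$ sweeps each time. After the $\tau$-th application, the segments moved in round $\tau$ hold exactly
$$
U^{\tau}q(S)U^{-\lambda}U^{\lambda-\tau}Y_i=q(S)Y_i .
$$
At that moment, load their first entries into the register at position $9g-4$. After all $\lambda$ applications, apply $q(S)^{-1}$, which restores every segment.

This takes $O(\lambda)$ instructions. Doing it $2g$ times, and clearing the loading register each time, we place the last $g$ entries of $y^{(i)}$ in the $g$ registers of $(4g,8g]$. In a terminal block these registers keep the value $0$, as $x^Z$ requires.

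*Stage 3: digesting the rest.* Delete the raw cells in $(9g,10g]$. All blocks now digest $(10g,\lambda-g]$ simultaneously, in $O(T\lambda)$ instructions. They then evaluate $\Gamma_\nu$ on the $g/P$ recovered groups, using $(8g,9g]$ as additional space.

Only a bounded number of results per block are not at home. A bounded number of transpositions of registers in $(-g,\lambda-g]$ puts them there, and each transposition takes $O(\lambda)$ adjacent exchanges. Letting $\varepsilon\to0$ completes the proof. ∎

**Lemma 3.** *Let $F$ be a local network with window $k$, width $J$ and depth $T$, and let $\lambda\ge1$. There is a set $Z$ satisfying (5) such that $x\mapsto F(x^Z)$ belongs to $\overline{\mathcal H}_{L,s}$ for $L\ge CT\lambda$. The constants depend only on $k$ and $J$.*

*Proof.* Take $P=8(2k+J)$ and $P'=2k-1$. For $j>d-k+1$, choose thresholds that make $G_j$ vanish on $[-1,1]^k$. Let $\Gamma_\nu$ return the first $k-1$ coordinates of its group, the last $k-1$ coordinates, and the sum of the $G_j$ whose windows lie inside the group. These networks have common weights, depth $T$ and bounded width.

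In the row given by Lemma 2, each processor copies the first $k-1$ coordinates of its right neighbour. This is done by treating the odd pairs and then the even pairs of neighbours as processors. Each processor has $4k+2J$ registers, enough to evaluate and add, one at a time, the $k-1$ terms that cross its right boundary. This takes $O(T)$ instructions, and the output adds the totals. ∎

Taking $\lambda=\sqrt d$ proves Theorem 1(i).

#### 3) Loss of a direction

**Lemma 4.** *Let $a$ be a finitely supported real sequence, $j\in\mathbb Z$ and $\ell\ge1$. There are an index $p$ with $|p-j|\le\ell$ and a real sequence $u$ with $\|u\|_\infty=u_p=1$ such that*
$$
(a*u)_i=0\qquad\text{whenever }|i-p|\le\ell,\ i\ne j .
$$

*Proof.* If the Fourier transform $\hat a$ vanishes at some real $\theta$, take $u_i=\cos((i-j)\theta)$ and $p=j$.

Otherwise, the Fourier coefficients of $1/\hat a$, suitably translated, form a real sequence $u$ that tends to zero and satisfies $a*u=\delta_j$. Rescale it so that $\|u\|_\infty=u_{p'}=1$ for some $p'$. If $|p'-j|\le\ell$, take $p=p'$. If not, translate $u$ by $j-p'$ and take $p=j$. Then $a*u$ is supported at $2j-p'$, which is farther than $\ell$ from $p$. ∎

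Put $\ell=sL$. A *test interval* is an interval $W=[c-4L\ell,c+4L\ell]\subset[1,d]$. Given $x^\circ\in\mathbb R^d$ and radii $r_0>\dots>r_{L+1}>0$, define
$$
K_t=\{x:\ x=x^\circ\text{ off }W,\ \|x-x^\circ\|_\infty\le r_t\}.
$$
Let $e_p$ be the $p$-th coordinate vector. For the parallelogram at $x$ with sides $\alpha e_p$ and $\beta u$, write
$$
\Delta f=f(x+\alpha e_p+\beta u)-f(x+\alpha e_p)-f(x+\beta u)+f(x).
$$

**Lemma 5.** *Fix an eDCNN $h$ of depth $L$ and a test interval $W$. There is a list of at most $L|W|+1$ quadruples $(t,p,u,z)$, in which $1\le t\le L+1$, $p\pm1\in W$, $u$ is supported in $W$ with $\|u\|_\infty=u_p=1$, and $z$ is an affine function. For every choice of $x^\circ$ and radii, some quadruple of the list satisfies:*

*(a) $z\le0$ somewhere on $K_t$;*

*(b) $\Delta h=0$ for every parallelogram with sides $\alpha e_p,\beta u$ contained in $K_{t-1}\cap\{z\le0\}$.*

*Proof.* Let $z_{t,j}$ be the pre-activation of neuron $j$ in layer $t$. Its ancestors, including inputs, have indices in $[j-\ell,j]$. Call the neuron *gated* if $z_{t,j}\le0$ somewhere on $K_t$.

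Suppose no neuron with index in $[c,c+\ell]$ is gated. Then every neuron that depends on $x_c$ is active on $K_L$, so $h$ is affine in $x_c$ there. The quadruple $(L+1,c,e_c,0)$ satisfies (a) and (b).

Otherwise, start from a gated neuron with index in $[c,c+\ell]$. As long as some gated neuron in a lower layer has index within $3\ell$ of the current one, pass to that neuron. After at most $L-1$ steps we stop at a gated neuron $(t,j)$ with $[j-3\ell,j+3\ell]\subset W$. All neurons of lower layers with indices in this interval are active on $K_{t-1}$.

Let $\bar z_{t,i}$ be the affine function obtained from $z_{t,i}$ by omitting all activations. Its linear part is $(a*x)_i$, where $a=w^t*\dots*w^1$. We have shown that
$$
z_{t,i}=\bar z_{t,i}\quad\text{on }K_{t-1},\qquad |i-j|\le2\ell .
$$
Set $z=\bar z_{t,j}$. Take $p$ and $u$ from Lemma 4, and set $u$ to zero off $W$. This truncation does not change $(a*u)_i$ for $|i-p|\le\ell$. The quadruple can be fixed in advance for each $(t,j)$, and (a) holds because $(t,j)$ is gated.

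Consider two points of $K_{t-1}\cap\{z\le0\}$ that differ by a multiple of $u$. Their layer-$t$ outputs agree at every index $i$ with $|i-p|\le\ell$. Indeed, the pre-activations agree when $i\ne j$, and both outputs vanish when $i=j$. Hence their last-layer outputs agree at all indices in $[p,p+\ell]$, and these neurons contribute zero to $\Delta h$. The other last-layer neurons do not depend on $x_p$, so they also contribute zero. ∎

*Proof of Theorem 1(ii).* Since $d>8sL^2$, a test interval $W$ exists. We set all coordinates off $W$ to zero and work in $\mathbb R^W$.

Suppose that $V\in\overline{\mathcal H}_{L,s}$. For $n\ge2$, choose $h^{(n)}\in\mathcal H_{L,s}$ with $\|h^{(n)}-V\|_\infty\le n^{-L-1}$. Apply Lemma 5 with $x^\circ=0$ and $r_t=n^{-t}$. We obtain $(t_n,p_n,u^{(n)},z_n)$ and a point $\xi_n\in K_{t_n}$ with $z_n(\xi_n)\le0$. There is a unit vector $a_n\in\mathbb R^W$ such that $z_n\le0$ on $\{a_n\cdot(x-\xi_n)\le0\}$.

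Now rescale by $r_{t_n-1}\ge n^{-L}$. Since $V$ is positively homogeneous, $|\Delta V|\le4/n$ for all parallelograms with directions $e_{p_n},u^{(n)}$ contained in
$$
\{x\in[-1,1]^W:\ a_n\cdot x\le-\sqrt{|W|}/n\}.
$$
Along a subsequence, $p_n=p$, $u^{(n)}\to u$ and $a_n\to a$. Then $u_p=1$, and $\Delta V=0$ for all parallelograms with directions $e_p,u$ in the open set $\Omega=\{x\in(-1,1)^W:a\cdot x<0\}$.

Because $u_p=1$, one of the vectors $e_p\pm e_{p+1}$ is not orthogonal to $u$. The same is true of one of $e_{p-1}\pm e_p$. These two vectors are not parallel, so one of them, say $\nu$, is not parallel to $a$.

The hyperplane $\nu^\perp$ then meets $\Omega$. Choose $x$ in the intersection and off all the other hyperplanes on which $V$ has a kink. Near $x$, the function $V$ is $\sigma(\nu\cdot\,)$ plus an affine function. For small $\tau>0$, choose $\alpha\nu_p=\tau$ and $\beta\,\nu\cdot u=-\tau$. This gives $\Delta V=-\tau\ne0$, a contradiction. ∎

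### B. Proof of Theorem 2

#### 1) Upper bounds

By [19, Proposition 2 and its proof], applied to $|t|$, a ReLU network of bounded width and depth $T+1$ approximates $t^2$ on $[-1,1]$ within $4^{-T}$. Lemma 3 with $k=1$ gives
$$
e_L\le d\,4^{-T}+|Z|\qquad\text{for }L\ge CT\lambda .
$$
The choice $\lambda=\sqrt d$, $T\asymp L/\sqrt d$ proves (ii). The choice $T=\lceil\log_2\lambda\rceil$, $\lambda\asymp L/\log L$ proves the upper bound in (i). For bounded $L$ that bound follows from $e_L\le d$.

#### 2) Uniform lower bound

Fix $h\in\mathcal H_{L,s}$ and put $E=Q-h$. There are $n=\lfloor d/(10sL^2)\rfloor\ge d/(20sL^2)$ test intervals $W_1,\dots,W_n$ with at least $\ell$ coordinates between any two. The function $E$ is a sum of terms that each involve at most $\ell+1$ consecutive coordinates. No term therefore involves two of these intervals.

For one interval $W$, take $r_t=r_0(1-t/(L+2))$ and $\delta=r_0/(2L+4)$, and apply Lemma 5. The function $z$ is minimized on $K_t$ at
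$$
\xi=x^\circ-r_t\operatorname{sgn}(\nabla z)\mathbf 1_W ,
$$
so $z(\xi)\le0$. Choose $\alpha,\beta\in\{\pm\delta\}$ so that $z$ does not increase along $\alpha e_p$ or $\beta u$. The parallelogram at $\xi$ lies in $K_{t-1}\cap\{z\le0\}$. Consequently
$$
|\Delta E|=|\Delta Q|=|2\alpha\beta u_p|=2\delta^2 . \tag{6}
$$

Take $x^\circ=0$ and $r_0=1$. By (6), the oscillation of $E$ on the points of $\mathcal X$ supported in $W_i$ is at least $\delta^2$. The increments $E(x)-E(0)$ add over the intervals, so the oscillation on $\mathcal X$ is at least $n\delta^2$. Thus $\|E\|_\infty\ge n\delta^2/2\ge cd/L^4$.

#### 3) Mean square lower bound

Now take $r_0=1/(2|W|)$, so that $\delta\asymp L^{-3}$. The points $x^\circ\in\mathcal X$ with $|x^\circ_j|\le1-r_0$ for all $j\in W$ have $\mu$-measure at least $1/2$.

For such a point, the four vertices in (6) lie in $\mathcal X$ and have the form $x^\circ+v$. The vectors $v$ are supported in $W$ and are determined by the quadruple. They therefore belong to a fixed set $\mathcal V$ with at most $4(L|W|+1)$ elements.

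If a bounded measurable function $G$ does not depend on the coordinates in $W$, then $\Delta G=0$, and (6) gives
$$
\sum_{v\in\mathcal V}|(E-G)(x^\circ+v)|^2\ge\delta^4/4 .
$$
Integrating in $x^\circ$ yields $\|E-G\|^2_{L^2(\mu)}\ge\delta^4/(8|\mathcal V|)\ge cL^{-15}$.

Let $G_i$ be the average of $E$ over the coordinates in $W_i$, and put $E_i=E-G_i$. Then $E_i$ has mean zero in these coordinates and does not depend on the other intervals. The $E_i$ are thus orthogonal, and $\langle E,E_i\rangle=\|E_i\|^2$. Bessel's inequality gives $\|E\|^2\ge\sum_i\|E_i\|^2\ge cd/L^{17}$. ∎

### C. Proof of Theorem 3

We treat the approximation error, the sample error and the minimax lower bound in turn.

#### 1) Approximation error

We need two routines, each using a bounded number of registers.

*Digits.* Let $\chi_\gamma(t)=\sigma(1+t/\gamma)-\sigma(t/\gamma)$, which takes values in $[0,1]$. Given $z\in[0,2^B)$, perform
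$$
\beta_l=\chi_\gamma(z-2^l),\qquad z\leftarrow z-2^l\beta_l,\qquad l=B-1,\dots,0 .
$$
This takes $O(B)$ layers. For each fixed $z$, it produces the binary digits of $\lfloor z\rfloor$, one at a time, once $\gamma$ is small enough. For integer $z$ it is exact with $\gamma=1$.

*Tables.* Let $K$ be a power of two. Store a table of $K^2$ bits as the digits of integers $N_0,\dots,N_{K-1}\in[0,2^K)$. Given an integer address $a_1K+a_0$, extract $a_1$ and $a_0$ and accumulate
$$
N_{a_1}=\sum_{i=0}^{K-1}\sigma\big(N_i-2^K|a_1-i|\big).
$$
Then extract the digits $\beta_l$ of $N_{a_1}$ and accumulate $\beta_{a_0}=\sum_l\sigma(\beta_l-|a_0-l|)$. This takes $O(K)$ layers. The table enters only through thresholds, so different processors can consult different tables simultaneously.

**Lemma 6.** *Under (1) and (2), for $\lambda\ge2$ and $L\ge C\lambda\log\lambda$,*
$$
\inf_{h\in\mathcal H_{L,s}}\|h-f_\rho\|_\rho^2\le C\big(\lambda^{-4r/k}+\lambda^{-2}\mathbf 1_{\{\lambda^2<d\}}\big),
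$$
*where $C=C(r,k)$.*

*Proof.* Put $b=\lceil(2/k)\log_2\lambda\rceil$ and $B=\lceil r\rceil b$. For $t\in[-1,1]$, define
$$
\iota(t)=\lfloor2^{B-2}(t+1)\rfloor,\qquad \tilde t=2^{2-B}\iota(t)-1 .
$$
Define $\bar t$ like $\tilde t$, but keep only the leading $b$ of the $B$ digits of $\iota(t)$. Then $\tilde t,\bar t\in[-1,1]$, $|t-\tilde t|\le2^{2-B}$ and $|\tilde t-\bar t|\le2^{2-b}$. We apply these maps coordinatewise to $v\in[-1,1]^k$.

Let $\tilde f_j(v)$ be the Taylor polynomial of $f_j$ of degree $\lceil r\rceil-1$ at $\bar v$, evaluated at $\tilde v$, with its coefficients rounded to multiples of $2^{-B}$. Taylor's theorem gives
$$
\|\tilde f_j-f_j\|_\infty\le C2^{-br}\le C\lambda^{-2r/k}.
$$
Set $f_j=\tilde f_j=0$ for $j>d-k+1$.

The value $\tilde f_j(v)$ can be computed exactly from $\iota(v_1),\dots,\iota(v_k)$. Each coefficient is read from $O(B)$ tables indexed by $\bar v$, with $K=2^{\lceil kb/2\rceil}=O(\lambda)$. It is multiplied by the factors $\tilde v_i-\bar v_i$ digit by digit. For a bit $\beta$ and a number $|a|\le R$, this uses
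$$
\beta a=\sigma(a-R(1-\beta))-\sigma(-a-R(1-\beta)).
$$
The computation takes $O(\lambda B)$ instructions and a number of registers depending only on $r$ and $k$. Its weights do not depend on $j$.

Apply Lemma 2 with $P'=1$ and
$$
\Gamma(x_1,\dots,x_P)=\sum_{i=1}^P2^{B(i-1)}\iota_\gamma(x_i),
$$
where $\iota_\gamma$ is the version of $\iota$ computed with $\chi_\gamma$. This network has width $O(P)$ and depth $O(B)$.

Each processor copies the code of its right neighbour and handles its $P$ windows in turn. For each window it extracts the $k$ required integers from the two codes, evaluates $\tilde f_j$, and adds the result to a total. The number of registers needed is independent of $P$, so a large enough $P=P(r,k)$ provides them. Altogether $O(\lambda\log\lambda)$ layers suffice.

The codes are bounded uniformly in $\gamma$, and for each $x$ they are exact once $\gamma$ is small. The remaining program is continuous and independent of $\gamma$. By dominated convergence, for every constant $c$ the function
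$$
c+(\kappa d)^{-1/2}\sum_j\tilde f_j\big(x^Z_{[j]}\big)
$$
lies in the $L^2(\rho_X)$-closure of $\mathcal H_{L,s}$.

Choose $c$ to match the mean of $f_\rho$, and apply (1) to $g_j(x_{[j]})=f_j(x_{[j]})-\tilde f_j(x^Z_{[j]})$. At most $k|Z|$ windows meet $Z$, and for these $\|g_j\|_\infty\le C$. For all others $\|g_j\|_\infty\le C\lambda^{-2r/k}$. The lemma follows from (5). ∎

For large $L$ we take $\lambda\asymp L/\log L$. Then $\lambda^2\ge d$ when $L\ge C\sqrt d\log d$, and Lemma 6 gives the first two terms of (3). For bounded $L$ a constant function suffices, since $\operatorname{Var}f_\rho\le1$.

#### 2) Sample error

This part follows the pseudo-dimension approach of [12]. By [1], ReLU networks with $N$ weights and thresholds and $L$ layers have pseudo-dimension $O(NL\log N)$. Untying the filter weights only enlarges $\mathcal H_{L,s}$ and gives $N\le CL(L+d)$. Hence $\pi_M\mathcal H_{L,s}$ has pseudo-dimension at most
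$$
\mathsf p=CL^2(L+d)\log m .
$$
By [8], its $L^1$ covering numbers satisfy $\log\mathcal N(\epsilon)\le C\mathsf p\log(eM/\epsilon)$ for $0<\epsilon\le M$, uniformly over probability measures.

Let $f_M$ be the regression function of $\pi_My$, and let $\mathcal E_{M,D}$ be the empirical risk with truncated responses. Put
$$
\Xi=\sup_{f\in\pi_M\mathcal H_{L,s}}\Big\{\|f-f_M\|_\rho^2-2\big(\mathcal E_{M,D}(f)-\mathcal E_{M,D}(f_M)\big)\Big\}.
$$
Theorem 11.4 of [5], with $\epsilon=1/2$ and $\beta=1/m$, states that for all $\alpha>0$,
$$
\mathbf P\{\Xi>\alpha+1/m\}\le14\,\mathcal N\Big(\frac1{40Mm}\Big)\exp\Big(-\frac{\alpha m}{2568M^4}\Big).
$$
Integration gives $\mathbf E\,\Xi\le CM^4\mathsf p\,(\log m)/m$.

By (2), $\mathbf P\{|y|>M\}\le2m^{-3}$. The event $\mathcal B$ that some $|y^i|$ exceeds $M$ thus has probability at most $2m^{-2}$. The Cauchy–Schwarz inequality also gives
$$
\|f_M-f_\rho\|_\rho^2\le\mathbf E\,y^2\mathbf 1_{\{|y|>M\}}\le C/m .
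$$
Outside $\mathcal B$, truncation leaves the responses unchanged and does not increase the empirical risk. For each fixed $h\in\mathcal H_{L,s}$ we therefore have
$$
\mathcal E_{M,D}(\pi_Mf_{D,L,s})\le\mathcal E_{M,D}(h)+1/m+4M^2\mathbf 1_{\mathcal B}.
$$
Since $\mathbf E[\mathcal E_{M,D}(h)-\mathcal E_{M,D}(f_M)]=\|h-f_M\|_\rho^2$, these estimates yield
$$
\mathbf E\|\pi_Mf_{D,L,s}-f_\rho\|_\rho^2\le C\|h-f_\rho\|_\rho^2+\frac{CL^2(L+d)\log^4m}{m}.
$$
Taking the infimum over $h$ proves (3). If $r\le k/2$, the first term of (3) dominates the second. If also $m\le d^3$, the stated choice of $L$ is $O(d)$, and (4) follows.

#### 3) Minimax lower bound

This is the standard hypercube argument. Let $\rho_X=\mu$, $\kappa=2k-1$ and $n=\lceil(m/d)^{1/(2r+k)}\rceil$. Take $\lfloor d/k\rfloor$ disjoint windows and divide each cube $[-1,1]^k$ into $n^k$ equal cubes. Inside each small cube, place a rescaled copy of a fixed smooth mean-zero bump of height $cn^{-r}$, and multiply it by $(\kappa d)^{-1/2}$.

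We obtain $\asymp dn^k$ orthogonal functions $\psi_a$ with $\|\psi_a\|_\rho^2\asymp n^{-2r-k}/d\le1/m$. For small $c$, every sum $\sum_a\pm\psi_a$ has the form (2). With standard Gaussian noise, Hoeffding's inequality gives the tail condition in (2) with an absolute constant $A$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence $2m\|\psi_a\|_\rho^2\le C$. Assouad's lemma [16, Section 2.7] then bounds the worst-case risk of every estimator below by a constant multiple of
$$
\sum_a\|\psi_a\|_\rho^2\asymp n^{-2r}\asymp(d/m)^{2r/(2r+k)} .
$$
This completes the proof of Theorem 3. ∎
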